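# Optimal Coresets for Poisson Dependency Networks with Bounded Counts and Fixed In-Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson dependency networks (DNs) are regarded as models that resist data reduction. But how many rows does a coreset need when every variable really is a count? We consider $n$ observations of $d$ counts in $\{0,\dots,M\}$ and log-linear DNs with intercepts and in-degree at most $k$, for fixed $k\ge2$. For $1/n\le\varepsilon\le1/5$, we show that $\varepsilon$-coresets of size $O(ds)$ always exist, where

$$s=\min\Big\{M^k,\ \big(M^{k-1}\ln n\,\ln\tfrac1\varepsilon\big)^{k/(k+1)}\Big\}.$$

We then prove a matching lower bound of $\Omega(ds)$ rows. It holds for $n\ge(ds)^2$ on every graph with $\Omega(d)$ distinct parent sets of size $k$. Under the same conditions, any data structure that approximates the loss needs $\Omega(ds)$ bits. In this range the worst-case coreset size is thus determined up to a factor depending only on $k$, including its dependence on $\ln n$ and $\ln(1/\varepsilon)$.

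## 1 Introduction

A dependency network describes a random vector by regressing each variable on its parents in a directed graph (Heckerman et al., 2000). With Poisson regressions, it is a natural model for word counts, traffic counts and sequencing data. Such data sets can be very large, so one would like to replace them by a coreset: a small weighted subset of the rows on which every choice of parameters has nearly its original loss.

Molina, Munteanu and Kersting (2017) constructed small coresets for Gaussian DNs. For Poisson regression they proved a lower bound of $\Omega(n)$ bits, and inferred that Poisson DNs have no small coresets. Related lower bounds followed for logistic regression (Munteanu et al., 2018) and for Poisson regression with root links (Lie and Munteanu, 2024). The latter work also gives positive results, but not for the log link.

The hard instance of Molina et al. has real covariates, placed on a regular polygon of radius $\Theta(n^3)$. In a Poisson DN, however, the covariates are themselves counts. If they are at most $M$ and each node has $k$ parents, two bounds are readily available. Carathéodory's theorem gives an exact coreset with $O(dM^k)$ rows. In the other direction, the polygon can be replaced by grid points in convex position, whose maximum number is $\Theta(M^{k(k-1)/(k+1)})$ (Andrews, 1963; Bárány and Larman, 1998). For two parents, this leaves the range between $M^{2/3}$ and $M^2$. We know of no sharper bounds.

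We close this gap. Specifically, we prove the upper bound $O(ds)$ for all graphs of in-degree at most $k$ and $1/n\le\varepsilon\le1/5$. We match it whenever $n\ge(ds)^2$ and the graph has $\Omega(d)$ distinct parent sets of size $k$. For example, in this range a bi-directed cycle has worst-case coreset size

$$\Theta\Big(d\,\min\big\{M^2,\ (M\ln n\,\ln\tfrac1\varepsilon)^{2/3}\big\}\Big).$$

Convex position alone does not explain this bound. Our hard instance uses repeated rows to make several layers below the convex hull indispensable. It also replaces each point by a small grid, whose weights can be recovered from the loss by polynomial interpolation.

Several tools come from earlier work. Our covering lemma adapts the cap coverings of Bárány and Larman (1988) and the balancing of primal against dual volumes used by Arya, da Fonseca and Mount (2012). Truncating an exponential sum near its maximum and expanding it in polynomials is standard, and underlies recent attention algorithms in fixed dimension (Gupta et al., 2026; Huang and Chen, 2026). Our halving step is the linear-algebraic rounding of Beck and Fiala (1981).

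Section 2 sets up the model. Sections 3 and 4 prove the upper and lower bounds, and Section 5 discusses their consequences.

## 2 Poisson Dependency Networks

Let $X$ have at most $n$ rows $x_i\in\{0,\dots,M\}^d$, where $M\ge2$. Rows may repeat. Let $\mathcal G$ be a directed graph on $[d]$ without loops, with parent sets $\mathbf{pa}_j$. A parameter $\gamma$ assigns an intercept $\beta_{j0}$ and a slope vector $\beta_j$ to each node $j$. The predicted means are

$$\lambda_{ij}=\exp\big(\beta_{j0}+\beta_j\cdot x_i^{\mathbf{pa}_j}\big).$$

For row weights $w_i\ge0$, the negative log pseudo-likelihood is

$$f_w(\gamma)=\sum_i w_i\sum_j\ell(\lambda_{ij},x_{ij}),\qquad \ell(\lambda,y)=\lambda-y\ln\lambda+\ln y!.$$

We write $f$ when all weights are one.

**Definition 1 ($\varepsilon$-coreset).** A weight vector $w\ge0$ is an $\varepsilon$-coreset of $X$ if $|f_w(\gamma)-f(\gamma)|\le\varepsilon f(\gamma)$ for all $\gamma$. Its size is the number of nonzero weights.

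Throughout, constants and asymptotic notation depend only on $k$, and

$$s=\min\Big\{M^k,\ \big(M^{k-1}\ln n\,\ln\tfrac1\varepsilon\big)^{k/(k+1)}\Big\}.$$

For $y\in\{0,\dots,M\}$ we have

$$\ell(\lambda,y)\ge(\sqrt\lambda-\sqrt y)^2\qquad\text{and}\qquad \ell(\lambda,y)\ge y/M.\tag{1}$$

The first inequality follows from $\ln y!\ge y\ln y-y$ and $\ln\sqrt{\lambda/y}\le\sqrt{\lambda/y}-1$. The second holds because a Poisson distribution gives probability at most $1/e$ to any $y\ge1$.

We use three classical theorems about a convex body $B\subset\mathbb R^k$.

* **John.** There is an ellipsoid $E$ with center $c$ such that $E\subseteq B\subseteq c+k(E-c)$.
* **Blichfeldt.** If $B\cap\mathbb Z^k$ lies in no hyperplane, then $|B\cap\mathbb Z^k|\le k!\operatorname{vol}B+k$. In this case also $\operatorname{vol}B\ge1/k!$.
* **Minkowski's second theorem.** If $B=-B$, then the product of its $k$ successive minima with respect to $\mathbb Z^k$ is at most $2^k/\operatorname{vol}B$.

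## 3 Core Dependency Networks for Bounded Counts

We first show that the vector of row losses stays close to one low-dimensional subspace as $\gamma$ varies. We then remove rows while preserving all sums along that subspace.

Let $P\subset\mathbb R^k$ be a convex body of volume $V$, and let $\psi:P\to[0,\Lambda]$ be continuous and concave. For a slope $\beta$, define its *gap function* and its *sections* by

$$g_\beta(x)=\max_{y\in P}\big(\psi(y)+\beta\cdot y\big)-\psi(x)-\beta\cdot x,\qquad S_\beta(t)=\{x\in P:g_\beta(x)\le t\}.$$

The function $g_\beta$ is convex and nonnegative, and it has a zero $x_\beta$. Hence

$$S_\beta(ut)\subseteq x_\beta+u\,(S_\beta(t)-x_\beta)\qquad\text{for }u\ge1.\tag{2}$$

The difference of two gap functions is affine. Put $K=4k+4$. We call $\beta,\beta'$ *$t$-close* if $S_\beta(t)\subseteq S_{\beta'}(Kt)$ and $S_{\beta'}(t)\subseteq S_\beta(Kt)$.

**Lemma 2.** *Let $k\ge1$ and $0<t\le\Lambda$. Let $\Gamma$ be a set of slopes with $v\le\operatorname{vol}S_\beta(t)\le2v$. Then $\Gamma$ has a subset of size*

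$$O\Big((\Lambda/t)^{\frac k{k+1}}\,(V/v)^{\frac{k-1}{k+1}}\Big)$$

*such that every slope in $\Gamma$ is $t$-close to one of its members.*

**Proof.** We give two sufficient conditions for closeness and use a packing argument for each.

*Primal cells.* Let $E_\beta$ be a John ellipsoid of $S_\beta(t)$, and let $E'_\beta$ be its concentric copy scaled by $1/2$. Then $\operatorname{vol}E'_\beta=\Omega(v)$. Suppose that $z\in E'_\beta\cap E'_{\beta'}$, and let $x\in S_\beta(t)$. The point $z'=z-(x-z)/(2k+1)$ lies in $E_\beta$. The affine function $a=g_{\beta'}-g_\beta$ satisfies $a(z)\le t$ and $a(z')\ge-t$, so

$$a(x)=(2k+2)\,a(z)-(2k+1)\,a(z')\le(4k+3)\,t.$$

Thus $g_{\beta'}(x)\le Kt$. By symmetry, slopes whose primal cells meet are $t$-close.

*Dual cells.* Let $N_\beta$ consist of all $\beta+\delta$ such that $\delta\cdot x$ varies by at most $t/2$ on $S_\beta(t)$. John's theorem gives $\operatorname{vol}N_\beta=\Omega(t^k/v)$. For such $\delta$, inclusion (2) gives $|\delta\cdot(x-x_\beta)|\le\frac12\max\{t,g_\beta(x)\}$ on $P$. Therefore

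$$g_{\beta+\delta}(x)=g_\beta(x)-\delta\cdot(x-x_\beta)+c$$

for some $c\in[0,t/2]$, and

$$\tfrac12(g_\beta+t)\le g_{\beta+\delta}+t\le2(g_\beta+t).$$

If $N_\beta$ meets $N_{\beta'}$, then $g_\beta+t$ and $g_{\beta'}+t$ agree within a factor of $4$. Since $K\ge7$, the two slopes are again $t$-close.

*Counting.* Let $\|\beta\|=\max_P\beta\cdot x-\min_P\beta\cdot x$, and define $G$ by $G^{k+1}=\Lambda t^k(V/v)^2$. The claimed bound is, up to a constant,

$$\frac{V\Lambda}{vG}=\frac{vG^k}{Vt^k}.$$

If $G<\Lambda$, take a maximal subset of $\Gamma$ with disjoint primal cells. It has $O(V/v)$ members, which suffices. Now assume $G\ge\Lambda$.

Among the slopes with $\|\beta\|>G$, take a maximal subset with disjoint primal cells. Place the origin at the John center of $P$, so that $\max_P\beta\cdot x>G/(2k)$. On $S_\beta(t)$, the function $\beta\cdot x$ is within $2\Lambda$ of this maximum. Hence the section avoids $(1-\theta)P$ if $\theta=4k\Lambda/G$ is less than one. For any value of $\theta$, all these sections therefore lie in a set of volume at most $k\theta V$. The subset has $O(V\Lambda/(vG))$ members.

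Among the slopes with $\|\beta\|\le G$, take a maximal subset with disjoint dual cells. Here $P=S_\beta(2G)$. By (2), every $\beta+\delta\in N_\beta$ has $\|\delta\|\le G$. So the dual cells lie in the ball $\{\|\cdot\|\le2G\}$, whose volume is $O(G^k/V)$ by John's theorem. This subset has $O(vG^k/(Vt^k))$ members. ∎

Now let $A\subseteq\{0,\dots,M\}^k$ carry weights $w:A\to[1,R]$. Let $p_\beta$ be the probability vector on $A$ proportional to $w(x)e^{\beta\cdot x}$. To compare numbers of grid points with volumes, we must avoid distributions that are concentrated on a hyperplane.

**Lemma 3.** *Suppose that $A$ lies in no hyperplane, and let $0<\delta\le1/2$. For every $\beta$ there is a $\beta'$ such that $\|p_\beta-p_{\beta'}\|_1\le4\delta$ and every hyperplane has $p_{\beta'}$-mass at most $1-2^{1-k}\delta$.*

**Proof.** Put $\delta_j=2^{-j}\delta$. For $j=0,\dots,k-1$ in turn, we arrange that every $j$-dimensional flat has mass at most $1-\delta_j$. At the start of step $j$, all flats of smaller dimension, including the empty set, have mass at most $1-2\delta_j$.

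Suppose that a $j$-flat $H$ has mass greater than $1-\delta_j$. Choose an affine function that vanishes on $H$ and is positive at some point of $A$. Add increasing multiples of it to the exponent until $H$ has mass exactly $1-\delta_j$.

All probabilities on $H$ have decreased by a common factor, and the distribution has moved by at most $2\delta_j$ in $\ell_1$. Any other $j$-flat meets $H$ in a smaller flat, so its mass is now at most $(1-2\delta_j)+\delta_j$. The total movement over all steps is at most $4\delta$. ∎

Call $\beta$ *spread* if every set of at most $M^{1/4}$ points has $p_\beta$-mass less than $3/4$. Spread slopes can be approximated more accurately at no extra cost.

**Lemma 4.** *Let $k\ge2$ and $0<\eta\le1/10$. There is a subspace $W\subseteq\mathbb R^A$ of dimension*

$$O\Big(\big(M^{k-1}\ln\tfrac{RM}\eta\,\ln\tfrac1\eta\big)^{k/(k+1)}\Big)$$

*such that every $p_\beta$ is within $\ell_1$-distance $\eta$ of $W$, and within distance $\eta/M$ if $\beta$ is spread.*

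**Proof.** Put $D=\ln(1/\eta)$ and $\Lambda=C\ln(RM/\eta)$ with a large constant $C$.

If $A$ has affine dimension $k'<k$, project onto $k'$ coordinates that are injective on its affine hull. This leaves the family of distributions unchanged. The claimed bound increases with $k$, and $k'=0$ is trivial. We may therefore assume that $A$ is full-dimensional, provided we also obtain the bound $O((M\Lambda D)^{2/3})$ in dimension one.

Let $P=\operatorname{conv}A$, and let $\psi$ be the least concave function on $P$ with $\psi\ge\ln w$ on $A$. Then $0\le\psi\le\ln R$. The maximum of $\psi(x)+\beta\cdot x$ over $P$ equals that of $\ln w(x)+\beta\cdot x$ over $A$. Consequently $p_\beta(x)\le e^{-g_\beta(x)}$.

*Choosing a section.* Given $\beta$, put $\delta=\eta/(6M)$ if it is spread and $\delta=\eta/6$ otherwise. Put $\tau=2^{-k}\delta$, and take $\beta'$ from Lemma 3. Let $t$ be the smallest power of two such that

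$$t\ge\ln(1/\tau)\qquad\text{and}\qquad p_{\beta'}\big(A\setminus S_{\beta'}(t)\big)\le\tau.$$

Let $v$ be the volume of $S_{\beta'}(t)$, rounded down to a power of two. The points of $A$ in this section lie in no hyperplane. Blichfeldt's theorem and (2) give $v=\Omega(1)$ and

$$|A\cap S_{\beta'}(ut)|=O(u^kv)\qquad\text{for }u\ge1.\tag{3}$$

By the minimality of $t$, either $t<2\ln(1/\tau)$ or

$$\tau<p_{\beta'}\big(A\setminus S_{\beta'}(t/2)\big)\le\sum_{u=1}^\infty O(u^kv)\,e^{-ut/2}=O(ve^{-t/2}).$$

In both cases $t=O(\ln(1/\tau)+\ln(2+v))$.

The section has $p_\beta$-mass at least $1-\tau-4\delta>3/4$. So if $\beta$ is spread, (3) gives $M^{1/4}=O(v)$. Hence, for every $\beta$,

$$D\le t\le C'\big(D+\ln(2+v)\big)\le\Lambda,\tag{4}$$

where the last inequality uses $v\le M^k$ and fixes $C$.

*The subspace.* Group the slopes $\beta'$ by the pair $(t,v)$ and apply Lemma 2 to each group. For each selected slope $\beta''$, put $Q=S_{\beta''}(Kt)$. Add to $W$ all vectors

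$$x\mapsto\mathbf 1_Q(x)\,p_{\beta''}(x)\,\pi(x),$$

where $\pi$ is a polynomial of degree at most $16K^2t$. By (3), this adds $O(\min\{v,t^k\})$ dimensions.

Let $\beta'$ be $t$-close to $\beta''$, and put $a=g_{\beta'}-g_{\beta''}$. Then $p_{\beta'}$ is proportional to $p_{\beta''}e^{-a}$. We have $|a|\le Kt$ on $S_{\beta''}(t)$, so (2) gives $|a|\le H:=2K^2t$ on $Q$. On $[-H,H]$, the Taylor polynomial of the exponential of degree $8H$ has relative error at most

$$e^{2H}(e/8)^{8H}\le e^{-t}\le\tau.$$

The $p_{\beta'}$-mass outside $Q$ is also at most $\tau$. Thus $p_\beta$ is within $4\delta+2\tau\le6\delta$ of $W$, as required.

*The dimension.* Since $V\le M^k$,

$$\dim W=O\Big((M^{k-1}\Lambda)^{\frac k{k+1}}\sum_{(t,v)}t^{-\frac k{k+1}}\,v^{-\frac{k-1}{k+1}}\min\{v,t^k\}\Big).$$

Let $k\ge2$. For each of the $O(1)$ values $t\le2C'D$, the sum over $v$ decays geometrically on both sides of $v=t^k$. It contributes $O(D^{k/(k+1)})$. All other pairs have $t\le2C'\ln(2+v)$ by (4), and they contribute

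$$O\Big(\sum_v v^{-\frac{k-1}{k+1}}\ln^k(2+v)\Big)=O(1).$$

In dimension one, each term is at most $\sqrt t$ and there are $O(\ln M)$ values of $v$. This gives $\dim W=O(\sqrt{\Lambda D}\,\ln^{3/2}M)=O((M\Lambda D)^{2/3})$. ∎

A relative approximation of the predicted means does not yet approximate the loss. Because the terms of $\ell$ cancel, the sum of the means can exceed the loss by a factor of almost $M$. The spread case of Lemma 4 handles this.

**Lemma 5.** *Consider $m$ rows with weights $w_i\ge\varepsilon/4$ and $\sum_iw_i\le n$, and a node $j$ with at most $k$ parents, where $k\ge2$. For $0<\eta\le1/10$ there is a subspace $U_j\subseteq\mathbb R^m$ of dimension*

$$O\Big(\big(M^{k-1}\ln\tfrac{nM}{\varepsilon\eta}\,\ln\tfrac1\eta\big)^{k/(k+1)}\Big)$$

*such that, for every $\gamma$, the vector $(w_i\ell(\lambda_{ij},x_{ij}))_i$ is within $\ell_1$-distance $\eta L$ of $U_j$, where $L$ is the sum of its entries.*

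**Proof.** Write $y_i=x_{ij}$ and $\lambda_i=\lambda_{ij}$. Let $z_i\in\{0,\dots,M\}^k$ be the parent values, padded with zeros, and let $A$ be the set of distinct $z_i$. For $B\subseteq A$, put $Y(B)=\sum_{z_i\in B}w_iy_i$. By (1), $Y(A)\le ML$.

Call $B$ *balanced* if each of its subsets with at most $M^{1/4}$ points has $Y$-mass less than $Y(B)/2$. Start from $B_0=A$. Obtain $B_{h+1}$ from $B_h$ by deleting its $\lceil\sqrt M\rceil$ points of largest $Y$-mass, or all points if there are fewer. If $B_{h+1}$ is not balanced, then $Y(B_{h+1})\le2M^{-1/4}Y(B_h)$. So some $B\in\{B_1,\dots,B_4\}$ is balanced or satisfies $Y(B)\le16Y(A)/M\le16L$. This set does not depend on $\gamma$.

Let $w(z)$ be the total weight of the rows with $z_i=z$. The map $u\mapsto(u(z_i)w_i/w(z_i))_i$ embeds $\mathbb R^A$ in $\mathbb R^m$ and preserves the $\ell_1$-norm. Let $U_j$ be spanned by:

* the $k+2$ vectors given by $w_iy_i$, the coordinates of $w_iy_iz_i$, and $w_i\ln y_i!$;
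* the image of $\mathbb R^{A\setminus B}$, which has dimension $O(\sqrt M)$;
* the image of the subspace of Lemma 4 for $B$, with rescaled weights, $R=4n/\varepsilon$ and accuracy $\eta/64$.

The dimension is as claimed. Only the terms $w_i\lambda_i$ with $z_i\in B$ are not represented exactly. Let $\Sigma$ be their sum. If $\Sigma\le64L$, the error is at most $\Sigma\eta/64\le\eta L$.

Suppose that $\Sigma>64L$. By (1), the vectors $(\sqrt{w_i\lambda_i})$ and $(\sqrt{w_iy_i})$, restricted to $z_i\in B$, are within Euclidean distance $\sqrt L$. Hence $\sqrt\Sigma\le\sqrt{Y(B)}+\sqrt L$. This shows that $\Sigma\le4ML$. It also shows that $Y(B)>16L$, so $B$ is balanced.

After normalization to unit length, the two vectors are within distance $2\sqrt{L/\Sigma}<1/4$. By Cauchy–Schwarz, the distributions formed by their squared entries are within total variation distance $1/4$. Since $B$ is balanced, the slope $\beta_j$ is spread. The error is therefore at most $\Sigma\eta/(64M)\le\eta L$. ∎

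**Theorem 6.** *Fix $k\ge2$, and let $1/n\le\varepsilon\le1/5$. If $\mathcal G$ has in-degree at most $k$, then every data set with at most $n$ rows in $\{0,\dots,M\}^d$ has an $\varepsilon$-coreset of size $O(ds)$.*

**Proof.** Suppose that $w$ has $m$ nonzero entries and that $U\subseteq\mathbb R^m$ is a subspace of dimension at most $m/2$ containing $w$. An extreme point $\sigma$ of $[-1,1]^m\cap U^\perp$ has at least $m/2$ entries equal to $\pm1$. After a possible change of sign, at least $m/4$ of them equal $-1$. The update $w_i\leftarrow w_i(1+\sigma_i)$ removes at least a quarter of the rows and preserves the total weight. It changes $f_w(\gamma)$ by at most the $\ell_1$-distance from the vector of weighted row losses to $U$.

For each node, the loss vectors lie in a subspace of dimension $(M+1)^k+k+2$. Repeating the update therefore gives an exact coreset of size $O(dM^k)$.

For the other bound, put

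$$m_0=C_0\,d\,\big(M^{k-1}\ln n\,\ln\tfrac1\varepsilon\big)^{k/(k+1)}$$

with a large constant $C_0$. We may assume $n>m_0$, so that $\ln M=O(\ln n)$. Start with unit weights. While $m>m_0$, set

$$h=\lfloor\log_{4/3}(m/m_0)\rfloor,\qquad\eta=2^{-h}\varepsilon/16,$$

and let $U$ be spanned by $w$ and the subspaces $U_1,\dots,U_d$ of Lemma 5. Its dimension is $O((1+h)^2m_0/C_0)$. For large $C_0$ this is at most $m/2$, since $m\ge(4/3)^hm_0$. Perform the update, and then delete all rows of weight below $\varepsilon/4$, so that Lemma 5 applies again.

The index $h$ decreases in every round. As long as $f_w\le2f$, the updates together change the loss by at most

$$\sum_{h\ge0}2^{-h}\frac\varepsilon{16}\cdot2f=\frac\varepsilon4f.$$

Each row is deleted at most once, so the deletions change it by at most $\varepsilon f/4$. By induction, $|f_w-f|\le\varepsilon f/2$ holds throughout. ∎

## 4 Negative Result on Smaller Coresets

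Can Theorem 6 be improved? We show that it cannot, once $n$ is at least the square of the bound and the graph has enough distinct parent sets. The hard data lie in layers along a paraboloid near the center of the cube.

Let $o=(M/2,\dots,M/2)$ and $u=(1,\dots,1)/\sqrt k$, and put $b=1/(100k)$. Write a point of $\mathbb R^k$ as

$$x=o+\xi-\zeta u,\qquad\xi\perp u.$$

Call $x\in[0,M]^k$ *remote* if $\zeta(x)\ge M/(4\sqrt k)$.

A *$q$-cell* is a set

$$Q=\Big\{x_0+\sum_{l=1}^k i_lv_l:\ i_l\in\{0,\dots,q-1\}\Big\},$$

where $x_0\in\mathbb Z^k$ and $v_1,\dots,v_k\in\mathbb Z^k$ are linearly independent. Its coordinates extend to an affine map $i_Q:\mathbb R^k\to\mathbb R^k$.

**Lemma 7.** *For $k\ge2$ there are constants $c_1,C_1>0$ with the following property. Let $q,r\ge1$ be integers with $qr\le c_1M$. Then there is a disjoint union $A$ of $q$-cells with*

$$|A|=\Theta\big((M^{k-1}q^2r^2)^{k/(k+1)}\big),$$

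*whose points satisfy $|x-o|\le bM$ and $\zeta(x)\ge0$. There are also a function $F:A\to[0,4r^2]$ and an affine function $z_Q$ for each cell $Q$ such that, with $E_Q=z_Q-F$:*

1. *On $Q$, we have $0\le E_Q\le1/100$.*
2. *On $A\setminus Q$, we have $E_Q\ge1/2$ and $\|i_Q\|_1\le C_1qE_Q$. Moreover, $\sum_{x\in A\setminus Q}e^{-E_Q(x)}\le C_1q^k$.*
3. *At every remote point, $\|i_Q\|_1\le C_1qz_Q$.*

**Proof.** We will choose a small constant $\kappa$, then a large constant $K_0$, and then $c_1$. Define a tangential width $\rho$ and a layer thickness $\Delta$ by

$$\rho^2=M\Delta/r,\qquad\rho^{k-1}\Delta=\kappa(K_0q)^k.$$

With $\omega=r\rho/M$, these equations give

$$\omega^{k+1}=\kappa(K_0qr/M)^k,\qquad\Delta=\omega\rho,\qquad r\Delta=\omega^2M.$$

Taking $c_1$ small ensures $\omega\le b/10$. Then $\Delta\le\rho\le bM/10$ and $r\Delta\le bM/10$.

*Good tangent directions.* Put $\rho_0=\rho/(K_0q)$ and $\Delta_0=\Delta/(K_0q)$. Then $\rho_0^{k-1}\Delta_0=\kappa$ and $\Delta_0\le\kappa^{1/k}\le1/2$. For $\xi_0\perp u$ with $|\xi_0|\le bM/4$, consider the symmetric convex body

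$$B(\xi_0)=\big\{\xi-\zeta u:\ |\xi|\le\rho_0,\ |\zeta-2\xi_0\cdot\xi/M|\le\Delta_0\big\}.$$

Its volume is a constant multiple of $\kappa$. Call $\xi_0$ *good* if this body contains no nonzero integer vector.

A nonzero integer vector $v=\xi-\zeta u$ in $B(\xi_0)$ satisfies $1\le|v|\le2|\xi|+1/2$, and so $|v|\le4|\xi|\le4\rho_0$. For a given $v$, the corresponding $\xi_0$ lie in a slab of width at most $4M\Delta_0/|v|$. The fraction of $\xi_0$ that are not good is therefore

$$O\Big(\Delta_0\sum_{v\in\mathbb Z^k,\ 0<|v|\le4\rho_0}\frac1{|v|}\Big)=O(\Delta_0\rho_0^{k-1})=O(\kappa),$$

where we used $k\ge2$. Fix $\kappa$ so that this fraction is at most $1/2$. A maximal $\rho$-separated set $\Xi$ of good points then has size $\Theta((M/\rho)^{k-1})$.

For good $\xi_0$, all successive minima of $B(\xi_0)$ are at least one. By Minkowski's theorem there are independent integer vectors $v_1,\dots,v_k\in K_1B(\xi_0)$, where $K_1=2^k/\operatorname{vol}B(\xi_0)$ depends only on $k$ and $\kappa$. Fix $K_0=100kK_1$.

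*The cells.* Define the depth $h(x)=(\zeta-|\xi|^2/M)/\Delta$. For each pair $(\xi_0,a)\in\Xi\times\{1,\dots,r\}$, introduce the coordinates

$$\alpha=\frac{\xi-\xi_0}\rho,\qquad\sigma=h+\frac{|\alpha|^2}r-a=\frac{\zeta-2\xi_0\cdot\xi/M+|\xi_0|^2/M}\Delta-a.$$

Both are affine in $x$, and adding a vector $v_l$ changes each by at most $1/(100kq)$.

Choose $x_0$ in the lattice generated by the $v_l$ so that the point $\alpha=0,\sigma=0$ equals $x_0+\sum_l\theta_lv_l$ with $0\le\theta_l<1$. This defines a $q$-cell $Q$ on which $|\alpha|,|\sigma|\le1/100$.

The map $x\mapsto(\xi/\rho,h)$ sends $Q$ to within distance $0.015$ of $(\xi_0/\rho,a)$. These centers are $1$-separated, so the cells are disjoint. Their union $A$ has size

$$r|\Xi|q^k=\Theta(rM^{k-1}\Delta)=\Theta(\omega^2M^k),$$

which is the claimed order. Its points satisfy $|\xi|\le bM/2$ and $0\le\zeta=\Delta h+|\xi|^2/M\le bM/2$.

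In the coordinates $(q\alpha,q\sigma)$, the matrix with columns $v_l$ has bounded entries. Its determinant has absolute value at least $q^k/(\rho^{k-1}\Delta)=\Omega(1)$. Its inverse is thus bounded, which gives

$$\|i_Q(x)\|_1=O\big(q\,(1+|\alpha|+|\sigma|)\big)\qquad\text{for all }x\in\mathbb R^k.\tag{5}$$

*The functions.* Put $F=4rh-h^2$, which lies in $[0,4r^2]$ on $A$, and put $z_Q=a^2+2(2r-a)(a+\sigma)$. Expanding gives

$$E_Q=(h-a)^2+(4-2a/r)\,|\alpha|^2.$$

So $E_Q(x)$ lies between one and four times the squared distance from $(\xi/\rho,h)$ to the center of $Q$. This proves property 1.

On a cell whose center is at distance $\varrho\ge1$ from that of $Q$, we get $E_Q\ge\varrho^2/2$. The sum of $e^{-\varrho^2/2}$ over a $1$-separated set in $\mathbb R^k$ is $O(1)$. Together with (5) and $|\sigma|\le|h-a|+|\alpha|^2$, this proves property 2.

At a remote point we have $|\xi|\le\sqrt kM/2$, so

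$$\Delta(a+\sigma)\ge\frac M{4\sqrt k}-\frac{b\sqrt kM}4\ge\frac M{5\sqrt k}.$$

Thus $z_Q=\Omega(M/\Delta)$, while $1+|\alpha|+|\sigma|=O(M/\Delta)$. Property 3 follows from (5). ∎

**Theorem 8.** *Fix $k\ge2$, and suppose that $\mathcal G$ has $d'\ge1$ distinct parent sets of size $k$. Let $1/n\le\varepsilon\le1/5$ and $n\ge(d's)^2$. Consider data sets with at most $n$ rows in $\{0,\dots,M\}^d$.*

1. *For some such data set, every $\varepsilon$-coreset has size $\Omega(d's)$.*
2. *Any data structure that approximates $f(\gamma)$ within a factor $1\pm\varepsilon$ for all $\gamma$ needs $\Omega(d's)$ bits in the worst case.*

**Proof.** We first assume that $M$ exceeds a large constant. Then so does $n$, since $s\ge M^{2/3}$.

*The data set.* Choose a large constant $C_2$, then a small constant $c_3$, and then a small constant $c_2\le c_3^2$. Put

$$q=\max\big\{1,\lfloor c_2\min\{\ln\tfrac1\varepsilon,M\}\rfloor\big\},\qquad T=C_2q,\qquad r=\big\lfloor c_3\min\{\sqrt{(\ln n)/q},\,M/q\}\big\rfloor.$$

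Since $\ln(1/\varepsilon)\le\ln n$, these choices give

$$r\ge1,\qquad qr\le c_1M,\qquad32\,Tr^2\le\ln n,\qquad q^2r^2=\Theta\big(\min\{M^2,\ln n\ln\tfrac1\varepsilon\}\big).$$

The set $A$ of Lemma 7 thus has $\Theta(s)$ points. Put $\mu=8\sqrt k\,(\ln n)/M$, and define the multiplicities

$$m(x)=\big\lceil e^{TF(x)+\mu\zeta(x)}\big\rceil\le2n^{1/4}\qquad(x\in A).$$

For each of the $d'$ parent sets $J$ and each $x\in A$, take $m(x)$ copies of the row that equals $x$ on $J$ and zero elsewhere. We call these copies the *group* $(J,x)$. The resulting data set $X$ has $O(d's\,n^{1/4})=O(n^{3/4})$ rows, which is at most $n$.

*Claim.* Let $w,w'\ge0$ be row weights with all $w'_i\le1$. Suppose that

$$|f_w(\gamma)-f_{w'}(\gamma)|\le\tfrac52\varepsilon\,f_{w'}(\gamma)\qquad\text{for all }\gamma.\tag{6}$$

Then the total weights that $w$ and $w'$ give to any group $(J,x)$ differ by less than $m(x)$.

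*Isolating one node.* Fix $J$, and write $w(x),w'(x)$ for these total weights. If $\varphi$ is the exponential of an affine function, put $Z_w(\varphi)=\sum_iw_i\varphi(x_i^J)$, and write $Z$ for unit weights.

Use $e^\tau\varphi$ as the mean function of a node with parent set $J$, and keep the parameters of the other nodes fixed. Then $e^{-\tau}f_w\to Z_w(\varphi)$ as $\tau\to\infty$. So (6) implies

$$|Z_w(\varphi)-Z_{w'}(\varphi)|\le\tfrac52\varepsilon Z(\varphi),\qquad Z_w(\varphi)\le2Z(\varphi).\tag{7}$$

Taking $\varphi=1$ shows that $\sum_iw_i\le2n$.

*Isolating one cell.* For a cell $Q$ and $t\in[1,2]^k$, define

$$\varphi_Q(x)=e^{-Tz_Q(x)-\mu\zeta(x)},\qquad\varphi_{Q,t}(x)=\varphi_Q(x)\prod_{l=1}^k t_l^{\,i_Q(x)_l}.$$

For $x\in A$,

$$e^{-TE_Q(x)}\le m(x)\varphi_Q(x)\le2e^{-TE_Q(x)}.\tag{8}$$

Take $C_2\ge\max\{4C_1,2\}$. Property 2 of Lemma 7 yields

$$\sum_{x\in A\setminus Q}m(x)\varphi_{Q,t}(x)\le2\sum_{x\in A\setminus Q}e^{-3TE_Q(x)/4}=O(q^ke^{-3T/8}).$$

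Now consider a row built for another parent set. Its restriction to $J$ has a zero coordinate, and its other coordinates are at most $(1/2+b)M$. The restriction is therefore remote. By property 3, it satisfies $\varphi_{Q,t}\le e^{-\mu\zeta}\le n^{-2}$.

These estimates show that $Z(\varphi_Q)=O(q^k)$ for every cell. Applying (7), (8) and property 1 to the cell containing $x$, we obtain

$$w(x)=O(q^ke^{T/100})\,m(x)\qquad\text{for all }x\in A.$$

Since $n\ge e^T$, the rows outside the groups $(J,x)$ with $x\in Q$ therefore contribute at most

$$\delta=O(q^{2k}e^{-T/3})$$

to each of $Z(\varphi_{Q,t})$, $Z_w(\varphi_{Q,t})$ and $Z_{w'}(\varphi_{Q,t})$.

*Isolating one point.* The polynomial

$$\pi(t)=\sum_{x\in Q}\big(w(x)-w'(x)\big)\,\varphi_Q(x)\prod_lt_l^{\,i_Q(x)_l}$$

has degree less than $q$ in each variable, and distinct points give distinct monomials. By (7), on $[1,2]^k$ it satisfies

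$$|\pi(t)|\le\tfrac52\varepsilon\,2^{k(q-1)}\sum_{y\in Q}m(y)\varphi_Q(y)+3\delta.$$

Every coefficient of $\pi$ is at most $17^{k(q-1)}$ times this bound in absolute value. For $q=1$ this is trivial. For $q\ge2$, interpolate in each variable at the nodes $1+i/(q-1)$. The absolute values of the coefficients of all Lagrange polynomials sum to at most

$$\sum_{i=0}^{q-1}\frac{3^{q-1}(q-1)^{q-1}}{i!\,(q-1-i)!}\le(6e)^{q-1}\le17^{q-1}.$$

For $x\in Q$, we conclude that

$$\frac{|w(x)-w'(x)|}{m(x)}\le\tfrac52\varepsilon\,34^{k(q-1)}\,\frac{\sum_{y\in Q}m(y)\varphi_Q(y)}{m(x)\varphi_Q(x)}+3\cdot17^{kq}e^{T/100}\delta.$$

The second term is at most $1/4$ for all $q$ if $C_2$ is large enough. If $q=1$, the first term equals $5\varepsilon/2\le1/2$. If $q\ge2$, it is at most $\varepsilon e^{O(q)}$ by (8). In that case $q\le c_2\ln(1/\varepsilon)$, so a small enough $c_2$ makes it at most $\sqrt\varepsilon<1/2$. This proves the claim.

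*Small $M$.* If $M$ is bounded by a constant, then $s=O(1)$. In this case take a single row for each $J$, namely its indicator vector. Apply (7) to $\varphi(x)=\exp(\tau(\sum_lx_l-k))$ and let $\tau\to\infty$. This isolates the row for $J$ and proves the claim with $m=1$. In either case, $X$ has $N=\Omega(d's)$ groups.

*Conclusion.* If $w$ is an $\varepsilon$-coreset, apply the claim with unit weights $w'$. Every group must receive positive weight, which proves part 1.

For part 2, consider the $2^N$ data sets obtained by keeping or deleting each group as a whole. If the same stored data structure is valid for two of them, their losses agree within a factor $(1+\varepsilon)/(1-\varepsilon)\le1+5\varepsilon/2$. Then (6) holds, and the claim shows that the two data sets are equal. Hence $2^N$ different encodings are needed. ∎

**Corollary 9.** *Fix $k\ge2$. Let $\mathcal G$ have in-degree at most $k$ and $\Omega(d)$ distinct parent sets of size $k$. If $1/n\le\varepsilon\le1/5$ and $n\ge(ds)^2$, then the worst-case size of a smallest $\varepsilon$-coreset is $\Theta(ds)$.*

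## 5 Why the Number of Rows Still Matters

Gaussian DNs have coresets whose size depends on neither $n$ nor the magnitude of the entries. For the Poisson DNs of Corollary 9, the best bound that is independent of $n$ is $\Theta(dM^k)$, already at $\varepsilon=1/5$. In that sense, allowing an error of 20% saves only a constant factor over an exact summary.

At constant accuracy, however, this worst case requires $\ln n=\Omega(M^2)$. Our construction shows why: making $r$ layers indispensable takes multiplicities that are exponential in $r^2$. If $n$ is polynomial in $M$, Theorem 6 saves a factor of $M^{2k/(k+1)}$ over the exact bound, up to logarithms.

The same theorem limits the impossibility result of Molina et al. Fix $d$, $k$ and $\varepsilon$. If a count data set needs $\Omega(n)$ rows in every coreset, then

$$M^{k-1}=\Omega\big(n^{(k+1)/k}/\ln n\big).$$

With two parents per node, such a data set must contain a count of order at least $n^{3/2}/\ln n$.

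## 6 Conclusions

We asked how far Poisson DNs can be compressed when their covariates are bounded counts. For fixed in-degree $k\ge2$, and under the conditions of Corollary 9, we determined the answer up to a constant factor in all four parameters $d$, $M$, $n$ and $\varepsilon$.

Our upper bound is an existence result, and a fast algorithm attaining it remains to be found. We have also not determined the exact order for in-degree one, for $n<(ds)^2$, or when $k$ grows with $d$.
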